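# A Super-Constant Lower Bound for Query-Efficient Universally Truthful Auctions with Submodular Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assadi and Singla [FOCS'19] gave a universally truthful $O((\log\log m)^3)$-approximation for combinatorial auctions with $m$ items and submodular bidders, using polynomially many value and demand queries. They asked whether a constant is possible. The best known ratio is now $O(\log\log m)$, due to Rubinstein and Singla [2026].

We prove that a constant is impossible in this query model. Every universally truthful mechanism that makes at most $2^{\sqrt m}$ value and item-price demand queries has ratio $\Omega(\log\log\log\log m)$ for submodular bidders. We also determine the cost of coarse prices. If each demand query may use only $k\le \log m/(\log\log m)^2$ distinct finite prices, the best ratio of such a mechanism is $\Theta(\lambda/\log\lambda)$, where $\lambda=(\log m)/k$.

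## 1 Introduction

A combinatorial auction divides $m$ items among $n$ bidders. Bidder $i$ has a private valuation $w_i$ over bundles, and the aim is an allocation $(S_1,\dots,S_n)$ of large *welfare* $\sum_i w_i(S_i)$. A mechanism accesses the valuations through value and demand queries. It is *truthful* if no bidder gains by answering according to another valuation. It is *universally truthful* if it is a distribution over truthful mechanisms.

For submodular bidders, polynomially many value queries give an $\frac e{e-1}$-approximation when incentives are ignored [Von08]. Universally truthful mechanisms limited to value queries lose a factor $m^{1/2-\varepsilon}$ [Dob11], but demand queries help enormously. With them, the ratio fell from $O(\log^2 m)$ to $O(\log m)$ [DNS06, Dob07, KV12] and then to $O(\sqrt{\log m})$ [Dob16a]. Assadi and Singla [AS19] reached $O((\log\log m)^3)$ by learning a separate price for each item. This was improved to $O((\log\log m)^2)$ [AKS21] and recently to $O(\log\log m)$ [RS26]. The following question from [AS19] remained.

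> *Can a universally truthful mechanism with polynomially many value and demand queries achieve a constant approximation for submodular bidders?*

**Our Results.** The answer is no.

> **Main Result.** Every universally truthful mechanism for submodular bidders that always makes at most $2^{\sqrt m}$ value and demand queries has approximation ratio $\Omega(\log\log\log\log m)$. This holds with at most $m^{1/10}$ bidders and with unlimited computation.

Demand queries here use item prices and a fixed tie-breaking rule (Section 2). The mechanism need not post prices or treat bidders sequentially. To our knowledge, this is the first super-constant lower bound in this model. It does not cover arbitrary communication or truthfulness in expectation.

Our second result concerns the explanation that [AS19] give for their improvement. They observe that earlier mechanisms used few prices, namely $O(1)$ in [DNS06, Dob07] and $O(\sqrt{\log m})$ in [Dob16a], whereas theirs learns a fine-grained price vector. We prove that this was necessary. Suppose each demand query uses at most $k$ distinct finite prices, where $1\le k\le\log m/(\log\log m)^2$. Under the same query bound, the best universally truthful ratio is then
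$$\Theta(\lambda/\log\lambda),\qquad \lambda=(\log m)/k$$
(Theorem 3). So the ratio of [Dob16a] is optimal for its number of prices up to a factor $O(\log\log m)$. Moreover, a ratio of $\mathrm{poly}(\log\log m)$ requires queries with $\log m/\mathrm{poly}(\log\log m)$ different prices.

**Our Techniques.** We first show that a query-efficient truthful mechanism behaves like item pricing. Each bidder receives a best bundle within some budget, at a price vector from a short list determined by the *other* bidders. We then build a market in which no such prices work. It contains low-value submodular bidders, called *blockers*, whose demand decodes the prices. If the prices single out a valuable set of items, a blocker identifies that set and takes a valuable subset of it. Yet the blocker's valuation does not tell the seller which set is valuable.

**Further related work.** Our reduction to item prices builds on two works of Dobzinski. Hiding a most profitable bundle in a menu is the direct hardness method of [Dob11]; see also [DV11, DSS15]. In [Dob16b], he showed that demand-query mechanisms truthful for *general* valuations have menus that are essentially minima of few affine functions, and he proposed this as a route to lower bounds. Our Lemma 6.1 has a weaker conclusion but needs truthfulness only on a submodular domain.

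In the communication model, constant-factor separations between truthful mechanisms and algorithms are known for valuation classes larger than submodular [AKSW20, RTWZ24]. The stronger requirement of dominant-strategy implementation is studied in [DRV22, Qiu26]. For gross substitutes bidders, Qiu proves a polynomial lower bound for deterministic mechanisms of that kind and a bound of $1.0001$ for randomized ones. Finally, [BMW16] use additive valuations on many scales to prove a bound of order $\log m/\log\log m$ for non-adaptive posted prices. Our instance in Section 7 is in that spirit.

## 2 Preliminaries

**Notation.** The item set is $M$, logarithms are base 2, and $y^+=\max(y,0)$. A price vector is $p\in[0,\infty]^M$. For any function $g$ on items, $g(S)=\sum_{x\in S}g(x)$. We write $\mathrm{dens}(P\mid R)$ for the fraction of items of $R$ that satisfy $P$, and set it to $0$ if $R=\emptyset$.

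### 2.1 Valuations and Mechanisms

Valuations are monotone and have $w(\emptyset)=0$. A valuation is *submodular* if $w(S+x)-w(S)$ is non-increasing in $S$. It is a *coverage* valuation if $w(S)=\sum_{R\subseteq M}\mu(R)\mathbf 1[S\not\subseteq R]$ for weights $\mu\ge0$. Additive valuations are coverage valuations, and coverage valuations are submodular.

A *value query* returns $w(S)$. A *demand query* at prices $p$ returns a maximizer of $w(S)-p(S)$, with ties broken by a fixed order on bundles. (Our proofs also allow the query to return all maximizers.) A bundle is a *near-demand* at $p$ if $w(S)-p(S)$ is within $2$ of the maximum.

A deterministic $Q$-query mechanism makes at most $Q$ adaptive queries on every input, and then outputs disjoint bundles and payments. It is truthful if, for all valuations of the others, a bidder maximizes value minus payment by answering according to its true valuation. A universally truthful $Q$-query mechanism is a distribution over truthful deterministic $Q$-query mechanisms. To prove a lower bound, it therefore suffices to give one input distribution that is hard for all deterministic mechanisms. Lower bounds persist when worthless items or zero bidders are added.

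### 2.2 Concentration

We use two consequences of Hoeffding's inequalities [Hoe63].

- **(H1)** The average of $N$ samples, drawn without replacement from a population of numbers in $[-1,1]$, is more than $\varepsilon$ from its mean with probability at most $2e^{-N\varepsilon^2/2}$.
- **(H2)** Suppose each of $A_1,\dots,A_J$ is a sum of $Z$ independent variables in $[-U,U]$. Then $\mathbb E\max_j(A_j-\mathbb EA_j)\le U\sqrt{2Z\ln J}$.

## 3 The High-Level Overview

For now, assume that the seller posts item prices to each bidder after seeing the valuations of all the others.

**Part (i): hiding the valuable items.** As in the price trees of [AS19], we arrange price scales in a tree. Each node $v$ has a set of items $R_v$, which is a sparse subset of its parent's set. The welfare comes from *patrons*, each of whom wants the set of one leaf at the scale of that leaf. Every non-root node has a secret, and $R_v$ depends on all the secrets on the path to $v$. The tree is so deep that the seller misses a secret on most paths.

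**Part (ii): punishing partial knowledge.** Suppose the seller knows $R_u$ and prices it differently from its parent's set. For each child $v$ of $u$, a $v$-blocker recognizes $R_u$ from the prices and takes the underpriced items of $R_v$. About $C$ bidders are $v$-blockers, and an item can be sold only once. So these items can be offered that cheaply to only about a $1/C$ fraction of the bidders. On the other hand, if the seller stops refining at $u$, any one price suits only a few children of $u$.

**Part (iii): making blockers submodular.** A blocker draws random *key* items and buys a fixed number of them. Its choice of keys records their prices. For each candidate for $R_u$, a linear test checks whether the chosen keys correlate with that candidate. If so, one target item becomes valuable. The candidates are nearly orthogonal, so few tests succeed at once. This lets us truncate the valuation to a small total value while keeping it submodular.

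**Part (iv): arbitrary mechanisms.** Section 6 removes the assumption of posted prices. We run many independent markets at once. In almost all of them, each bidder receives a near-demand at a price vector from a short list. The choice from this list is too limited to help in a typical market.

## 4 The Hard Market

**Parameters.** Let $C$ be a sufficiently large integer, $\beta=C4^C$ and $\alpha=C\beta$. Take the complete $\alpha$-ary tree of depth $\beta$, and identify its nodes with $0,\dots,K-1$ in preorder. Write $u^-$ for the parent of $u$. Set
$$\Gamma=2^{10K},\qquad \Delta_u=\Gamma^{30^u}\ \ (0\le u\le K),\qquad \delta_u=\Gamma/\Delta_u,\qquad T=\Delta_K.$$
The market has $m_0=T^{2\beta(\beta+1)}$ items and $n=m_0^2$ bidders. Let $V=\Gamma m_0$. Note that $\Gamma$ exceeds any fixed polynomial in $C,\beta,K$ once $C$ is large.

### 4.1 Hidden Sets and Their Properties

A *guess* for a node $u$ of depth $h$ is a string $\sigma\in[T]^h$. Let $\sigma^-$ be $\sigma$ without its last entry. For non-root $u$, let $\rho_u=\delta_u/\delta_{u^-}$.

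The items are the polynomials of degree less than $2\beta$ over the field of size $T^{\beta+1}$. Assign a distinct field element to each pair $(u,\sigma)$ with $u\ne0$. Let $\xi_{u,\sigma}(x)\in\{0,1\}$ indicate that the polynomial $x$ maps this element into a fixed subset of the field of density $\rho_u$. For a uniformly random item, these bits are $2\beta$-wise independent.

The root's set consists of all items. For other nodes define
$$R_{u,\sigma}=\{x\in R_{u^-,\sigma^-}:\xi_{u,\sigma}(x)=1\},\qquad g_{u,\sigma}=\mathbf 1_{R_{u,\sigma}}-\rho_u\mathbf 1_{R_{u^-,\sigma^-}}.$$
For the root we take the parent's set to be empty, so its function $g$ is identically $1$. Then $|R_{u,\sigma}|=\delta_um_0$ and $|g_{u,\sigma}|\le1$. Moreover,
$$\mathbb E_x[g_{u,\sigma}(x)g_{u,\sigma'}(x)]=0\qquad\text{for }\sigma\ne\sigma'.\tag{1}$$
Indeed, the product depends on at most $2\beta$ bits, and $\xi_{u,\sigma}$ occurs only in the mean-zero factor $\xi_{u,\sigma}-\rho_u$.

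Each non-root node $v$ has an independent uniform *secret* $s_v\in[T]$. The *true guess* for $u$ lists the secrets on the path to $u$. We write $R_u$ for the set given by the true guess.

### 4.2 Blockers

Fix a non-root node $v$ with parent $u$. Set
$$\Lambda=\Delta_{v-1},\qquad N=\Lambda^9,\qquad L=3\Lambda N,\qquad F=\Lambda^6,\qquad t_0=N/(8\Lambda).$$
Note that $\Gamma\le\Delta_u\le\Lambda$ and $\Delta_v=\Lambda^{30}$.

A *$v$-blocker* orders the items uniformly at random and cuts them into consecutive *slices* of $1/(2\delta_v)$ items. Its valuation is a sum of one valuation per slice, defined as follows.

1. **Keys.** The first $\Lambda^3N$ items of the slice are *keys*. They form consecutive groups $G_1,\dots,G_{\Lambda^3}$ of size $N$. A key in $G_\theta$ has *weight* $\theta$. Let $f(S)$ be the total weight of the $L$ heaviest keys in $S$, or of all its keys if there are fewer.

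2. **Regularity.** The slice is *regular* if $\left|\sum_{x\in G_\theta}g_{u,\sigma}(x)g_{u,\sigma'}(x)\right|\le N/\Lambda^3$ for all $\theta$ and all $\sigma\ne\sigma'$. An irregular slice gets the zero valuation.

3. **Tests.** A *test* $e$ consists of a guess $\sigma$ for $u$, a group $G_\theta$, and a sign. Put $g_e(S)=\pm g_{u,\sigma}(S\cap G_\theta)$. The test *fires* on $S$ if $g_e(S)>t_0$. Its *target* $x_e$ is the first non-key item of the slice that lies in $R_{v,(\sigma,s_v)}$. Tests without a target are discarded.

4. **Valuation.** A regular slice gets the valuation $f(S)+NL-D(S)$, where
$$D(S)=\begin{cases}N(L-|S|)&\text{if }|S|<L,\\[2pt] \dfrac1{2F}\displaystyle\sum_e\mathbf 1[x_e\notin S]\,\big(g_e(S)-t_0+L-|S|\big)^+&\text{if }|S|\ge L.\end{cases}$$

The only secret used in this definition is $s_v$.

**Lemma 4.1.** *In a regular slice:*

*(a) At most $F$ tests fire on any set.*

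*(b) If $|S|\ge L$ and $x$ is not the target of a test that fires on $S$, then $D(S)-D(S+x)\le1$.*

*Moreover, a blocker's valuation is normalized, monotone and submodular. Its values are multiples of $1/n$ and are at most $m_0$.*

*Proof.* Suppose $k$ tests on the same group fire on $S$. They have distinct guesses. Add their signed functions and apply Cauchy–Schwarz and regularity:
$$kt_0\le\sqrt N\cdot\sqrt{kN+k^2N/\Lambda^3}.$$
Hence $k\le128\Lambda^2\le\Lambda^3$. Summing over the groups proves (a).

When $|S|\ge L$, only firing tests contribute to $D(S)$, and each summand is at most $N$. Thus $D(S)\le N/2$. The function $g_e(S)-|S|$ is additive with coefficients in $[-2,0]$. Together with (a), this proves (b).

For monotonicity and submodularity, we show that the *drops* $D(S)-D(S+x)$ are nonnegative and non-increasing in $S$. The function $(g_e(S)-t_0+L-|S|)^+$ has this property, by convexity of $y^+$. Multiplying by $\mathbf 1[x_e\notin S]$ preserves it: the drop at $x_e$ becomes the function itself, and the other drops are multiplied by the indicator. So the property holds on sets of size at least $L$, where the drops are at most $N/2$. At size $L-1$ the drops lie in $[N/2,N]$, and at smaller sizes they equal $N$. The property therefore holds everywhere. Also, $f$ is a weighted rank function of a uniform matroid, so it is monotone and submodular, and $D(\emptyset)=NL$.

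A slice has value at most $L(\Lambda^3+N)\le\Lambda^{20}$, and there are $2\delta_vm_0\le 2m_0/\Lambda^{29}$ slices. All values are multiples of $1/(2\Lambda^7)$, and $2\Lambda^7$ divides $n$. ∎

### 4.3 Formal Description of the Market

> **HardMarket.** Draw the secrets. Then each bidder independently takes one of three roles.
>
> 1. With probability $1/n$ it is a **patron**. It picks a uniform leaf $z$ and is additive, with value $\Delta_z$ for each item of $R_z$ and zero for other items.
> 2. For each non-root node $v$, with probability $C/n$ it is a **$v$-blocker**, with its own random order.
> 3. Otherwise it is a **scavenger**. It is additive, with value $13$ for every item.

A patron has total value $V$, so the expected optimal welfare is at least $(1-1/e)V\ge V/2$.

To account for limited supply, we charge bidders for the items they use. With $z$ a uniform leaf, define
$$q(x)=\frac4C\,\mathbb E_z\big[\Delta_z\mathbf 1[x\in R_z]\big],\qquad \mathrm{score}_i(S)=w_i(S)-14|S|-q(S).$$
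The total of $q$ is $4V/C$. So every allocation satisfies
$$\sum_iw_i(S_i)\le\sum_i\mathrm{score}_i(S_i)+14m_0+4V/C.\tag{2}$$

Let $X_i(p)$ be the largest score of a near-demand of bidder $i$ at prices $p$. The *view* $\mathcal V_i$ consists of the roles, leaves, orders and valuations of all bidders other than $i$.

**Theorem 1.** *There is a function $\chi_i\ge0$ of the view $\mathcal V_i$ with $\mathbb E\chi_i\le2/C$ such that, for every view and every fixed price vector $p$,*
$$\mathbb E[X_i(p)\mid\mathcal V_i]\le\frac Vn\Big(\chi_i+\frac3C\Big).$$

By (2), posted prices obtain welfare $O(V/C)$, even if each bidder's prices depend on all the other valuations.

## 5 The Analysis of the Hard Market

We say that $p$ *exposes node $u$ at height $H$* if there are integers $-H\le a\le b\le H$ with
$$\mathrm{dens}(a<p\le b\mid R_u)\ \ge\ \mathrm{dens}(a-4<p\le b+4\mid R_{u^-})+1/\Gamma.\tag{3}$$
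In words, some band of prices is noticeably more common in $R_u$ than in its parent's set.

> **Lemma 5.1 (Blocking Lemma).** Fix the secrets and a non-root node $v$ with parent $u$. Suppose all prices are at least $10$ and $p$ exposes $u$ at height $2\Delta_{v-1}$. Let $x\in R_v$ have $p(x)\le\Delta_{v-1}$. Then, with probability at least $1/4$, every near-demand of a $v$-blocker contains $x$.

We prove this lemma first and then derive Theorem 1.

### 5.1 Proof of Lemma 5.1: Blocking Lemma

Fix $a,b$ as in (3). Let $g=\mathbf 1_{R_u}-\rho_u\mathbf 1_{R_{u^-}}$ be the function of the true guess. Define
$$h_1=\mathbf 1_{R_u}\mathbf 1[p\le b]-\rho_u\mathbf 1_{R_{u^-}}\mathbf 1[p\le b+4],\qquad h_2=\mathbf 1_{R_u}\mathbf 1[p\le a]-\rho_u\mathbf 1_{R_{u^-}}\mathbf 1[p\le a-4],$$
and $h_3=\mathbf 1[p\le2\Lambda]$. Since $\delta_u/\Gamma\ge1/\Lambda$, inequality (3) gives, over a uniform item,
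$$\mathbb Eh_1-\mathbb Eh_2\ge1/\Lambda\qquad\text{and}\qquad\mathbb Eh_3\ge1/\Lambda.\tag{4}$$

**Claim 5.2.** *With probability at least $1/4$, the slice containing $x$ satisfies all of the following:*

- *$x$ is not a key, and it is the only item of $R_v$ in the slice;*
- *the slice is regular;*
- *on every group, the averages of $h_1,h_2,h_3$ are within $\Lambda^{-3}$ of their means.*

*Proof.* The item $x$ is a key with probability $2\delta_v\Lambda^{12}\le1/8$. The expected number of other items of $R_v$ in its slice is at most $1/2$.

Given a non-key position for $x$, each group is a uniform sample from the other items. Removing $x$ changes the mean of a $[-1,1]$-valued function by at most $2/(m_0-1)$. Apply (H1) with $\varepsilon=\Lambda^{-3}/2$ to $h_1,h_2,h_3$ and to the products in (1). The total failure probability is at most
$$2\Lambda^3(T^{2\beta}+3)e^{-\Lambda^3/8}\le1/8,$$
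because $\log T^{2\beta}=20\beta K\cdot30^K\le\Gamma\le\Lambda$. ∎

Assume these properties. Let $S$ be the part of a near-demand that lies in this slice. Then $S$ is a near-demand for the slice's valuation.

**Claim 5.3.** *The set $S$ contains exactly $L$ keys, and $|S|\le L+F$.*

*Proof.* The *surplus* of a key is its weight minus its price. By (4), every group has at least $N/(2\Lambda)$ keys of price at most $2\Lambda$. So at least $(\Lambda^3-5\Lambda)N/(2\Lambda)>L$ keys have surplus at least $3\Lambda$. If $S$ had fewer than $L$ keys, adding one of these would raise the utility by more than $2$.

If $S$ had more than $L$ keys, we could remove a lightest one. This leaves $f$ unchanged, raises $D$ by at most $1$ by Lemma 4.1(b), and saves at least $10$. So $S$ has exactly $L$ keys.

The same removal argument applies to any non-key item that is not the target of a firing test, since removing a non-key does not change which tests fire. Lemma 4.1(a) now gives $|S|\le L+F$. ∎

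**Claim 5.4.** *Some group $G$ has $|g(S\cap G)|\ge2t_0$.*

*Proof.* Exchanging a key in $S$ for a key outside $S$ raises $D$ by at most $1$. To see this, add the new key first and then apply Lemma 4.1(b). Hence the surplus of an outside key exceeds that of an inside key by at most $3$.

Let $t$ be the floor of the smallest surplus of a key in $S$. Keys in $S$ have surplus at least $t$, and all other keys have surplus less than $t+4$. So every key $j\in G_{t+y}$ satisfies
$$\mathbf 1[p(j)\le y-4]\le\mathbf 1[j\in S]\le\mathbf 1[p(j)\le y].\tag{5}$$

Some key of surplus at least $3\Lambda$ lies outside $S$, so $t>3\Lambda-4$. The $3\Lambda N$ keys in $S$ have weight greater than $t$, so $t\le\Lambda^3-3\Lambda$. Thus the groups $G_{t+b+4}$ and $G_{t+a}$ exist. By (5), (4) and Claim 5.2,
$$g(S\cap G_{t+b+4})-g(S\cap G_{t+a})\ \ge\ h_1(G_{t+b+4})-h_2(G_{t+a})\ \ge\ N\Big(\frac1\Lambda-\frac2{\Lambda^3}\Big)\ \ge\ 4t_0.$$
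One of the two terms on the left has absolute value at least $2t_0$. ∎

Take the test $e$ given by the true guess, this group, and the sign for which $g_e(S)\ge2t_0$. Its target is $x$. Suppose $x\notin S$. By Claim 5.3, adding $x$ raises the value by at least
$$\frac{t_0-F}{2F}=\frac{\Lambda^2}{16}-\frac12>\Lambda+2\ge p(x)+2.$$
This is impossible for a near-demand, and Lemma 5.1 follows. ∎

### 5.2 Proof of Theorem 1

Bidder $i$'s role, leaf and order are independent of the secrets and the view.

First suppose some price is below $10$. Every near-demand of a scavenger is then nonempty and has score at most $-1$. Bidder $i$ is a scavenger with probability at least $1/2$. The other roles contribute at most $(V+CKm_0)/n\le1/2$. Hence $\mathbb E[X_i(p)\mid\mathcal V_i]\le0$.

From now on, all prices are at least $10$. Fix the secrets. For each non-root $v$, let
$$B_v=\{x\in R_v:p(x)\le\Delta_{v-1}\}$$
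if $p$ exposes $v^-$ at height $2\Delta_{v-1}$, and let $B_v=\emptyset$ otherwise. Call an item *blocked* if it lies in some $B_v$. The three roles contribute as follows.

- A scavenger's score is at most $0$.
- By Lemmas 4.1 and 5.1, a $v$-blocker's largest score has expectation at most $m_0-q(B_v)/4$.
- A patron with leaf $z$ takes no item of price above $\Delta_z+2$.

By the definition of $q$, the charges to the blockers cancel the patron's value for blocked items. Therefore, for fixed secrets,
$$\mathbb E\,X_i(p)\le\frac Vn\Big(\frac{CK}\Gamma+\mathbb E_z\,\phi(z)\Big),\qquad\text{where }\phi(z)=\mathrm{dens}(p\le\Delta_z+2\text{ and not blocked}\mid R_z).\tag{6}$$
Call a leaf $z$ *exposed* if $p$ exposes it at height $2\Delta_z$.

**Claim 5.5.** *For all secrets, $\ \mathbb E_z\phi(z)\le\Pr_z[z\text{ is exposed}]+2\beta/\alpha+(\beta+1)^2/\Gamma$.*

*Proof.* Let $z$ be a leaf that is not exposed, with path $u_0,\dots,u_\beta=z$ from the root. Put
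$$a_0=0,\qquad a_h=\Delta_{u_h-1}\ \ (1\le h\le\beta),\qquad a_{\beta+1}=\Delta_z+2.$$
We bound the contribution to $\phi(z)$ of each price band $(a_h,a_{h+1}]$, for $0\le h\le\beta$.

Suppose $p$ exposes $u_k$ at height $2a_{k+1}$ for some $h\le k<\beta$. Then $B_{u_{k+1}}$ contains every item of $R_z$ priced in this band, and the band contributes nothing.

Otherwise, for each $k=\beta,\beta-1,\dots,h$, inequality (3) fails at $u_k$ for the band widened by $4(\beta-k)$ on both sides. These widened bands are within the relevant heights, since $4\beta+6\le\Gamma$. Chaining the resulting inequalities gives
$$\mathrm{dens}(a_h<p\le a_{h+1}\mid R_z)\le\mathrm{dens}\big(a_h-4(\beta+1)<p\le a_{h+1}+4(\beta+1)\ \big|\ R_{u_h^-}\big)+\frac{\beta+1}\Gamma.$$

For $h=0$, the density on the right is zero. For $h\ge1$, the interval on the right lies in $I(u_h)$, where
$$I(v)=(\Delta_{v-1}-\Gamma,\ \Delta_{\mathrm{last}(v)}+\Gamma]$$
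and $\mathrm{last}(v)$ is the largest node in the subtree of $v$. Because the numbering is in preorder, each price lies in $I(v)$ for at most two children $v$ of a given node. For a uniform leaf, $u_h$ is a uniform child of $u_{h-1}$. So
$$\mathbb E_z\,\mathrm{dens}(p\in I(u_h)\mid R_{u_{h-1}})\le2/\alpha.$$
Sum over $h$, and use $\phi\le1$ for exposed leaves. ∎

Call a non-root node $v$ *hidden* if no bidder other than $i$ is a $v$-blocker or a patron with a leaf in the subtree of $v$. Let $\chi_i$ be the fraction of leaves that have no hidden node on their path. This is a function of $\mathcal V_i$.

**Claim 5.6.** *We have $\mathbb E\chi_i\le2/C$. If the path to a leaf $z$ contains a hidden node, then $\Pr[z\text{ is exposed}\mid\mathcal V_i]\le1/\Gamma$.*

*Proof.* Fix a leaf with path $u_0,\dots,u_\beta$. With probability at least $1-1/\alpha$, no other bidder is a patron with a leaf below $u_1$. Let $Y$ count the indices $h\ge1$ for which no other bidder is a $u_h$-blocker. Then
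$$\mathbb EY=\beta(1-C/n)^{n-1}\ge\beta4^{-C}=C.$$
The events counted by $Y$ have nonpositive covariances, because $1-2C/n\le(1-C/n)^2$. So $\mathrm{Var}\,Y\le\mathbb EY$, and Chebyshev's inequality gives $\Pr[Y=0]\le1/C$. This proves the first statement.

Whether $z$ is exposed depends only on its true guess $\sigma$. If (3) holds at $z$, then
$$\mathbb E_x\big[g_{z,\sigma}(x)\mathbf 1[a<p(x)\le b]\big]\ge\delta_z/\Gamma=1/\Delta_z.$$
By (1) and Bessel's inequality, at most $\Delta_z^2$ guesses satisfy this for each pair $(a,b)$. So at most $25\Delta_z^4\le T/\Gamma$ guesses make $z$ exposed.

Let $v$ be a hidden node on the path. Condition on $\mathcal V_i$ and on all secrets except $s_v$. The other bidders' valuations do not depend on $s_v$, so it remains uniform. The true guess for $z$ is then uniform over $T$ distinct strings, which proves the second statement. ∎

Now average (6) over the secrets, conditioned on $\mathcal V_i$. Claims 5.5 and 5.6 give
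$$\mathbb E[X_i(p)\mid\mathcal V_i]\le\frac Vn\Big(\chi_i+\frac2C+\frac{CK+(\beta+1)^2+1}\Gamma\Big)\le\frac Vn\Big(\chi_i+\frac3C\Big).\qquad∎$$

## 6 Removing the Posted-Price Assumption

### 6.1 From Menus to Item Prices

A bundle $S$ is *budget-optimal* for $w$ at $p$ if $p(S)<\infty$ and every $S'$ with $w(S')>w(S)$ has $p(S')>p(S)$.

**Lemma 6.1.** *Consider a deterministic $Q$-query mechanism, $Q\ge1$, that is truthful on a domain containing all coverage valuations. Fix a bidder $i$, the valuations of the others, and an integer $W\ge1$. There is a list $\mathcal B$ of at most $9WQ$ price vectors with the following property. If $i$'s valuation $w$ is integer-valued, strictly increasing and at most $W$, then its bundle is budget-optimal for $w$ at some $p\in\mathcal B$.*

*Each vector in $\mathcal B$ either has all entries in $\{0,\infty\}$ or is used in a demand query on some input.*

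*Proof.* Let $\mathcal R$ be the family of bundles that $i$ can obtain. By truthfulness, each $R\in\mathcal R$ has a fixed payment $\pi(R)$, and $i$ receives a maximizer of $w(R)-\pi(R)$. Shift $\pi$ so that its minimum is $0$. Define the monotone function
$$\bar\pi(X)=\min\{\pi(R):X\subseteq R\in\mathcal R\},\qquad\text{with }\min\emptyset=\infty.$$

*The list.* For each $\tau\in\{1,\frac32,2,\dots,W+1\}$, set
$$\mu(R)=\lceil(\tau-\bar\pi(R))^+\rceil,\qquad d(X)=\sum_{R\supseteq X}\mu(R),\qquad w_\tau(X)=d(\emptyset)-d(X),$$
where $R$ ranges over all subsets of $M$. Then $w_\tau$ is the coverage valuation with weights $\mu$. Run the mechanism with $w_\tau$ as $i$'s valuation, and put the prices of all demand queries to $i$ into $\mathcal B$.

Let $p^X$ be the vector that is $0$ on $X$ and $\infty$ elsewhere. Also add $p^X$ to $\mathcal B$ whenever $X$ is empty, is the subject of a value query to $i$, or is $i$'s bundle in this run. In total, $|\mathcal B|\le(2W+1)(Q+2)\le9WQ$.

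*The bundle of $w$.* Let $S$ be the bundle that $w$ receives. It is budget-optimal at $p^S$, so assume $p^S\notin\mathcal B$. In particular, $S\neq\emptyset$. Since $0\le\pi(S)\le W$, we can choose $\tau$ with $\frac12<\tau-\pi(S)\le1$.

If $w(S')>w(S)$, then truthfulness and integrality give $\bar\pi(S')\ge\pi(S)+1\ge\tau$. Hence
$$w(S')>w(S)\ \Longrightarrow\ d(S')=0.\tag{7}$$
This applies to all proper supersets of $S$. So $\bar\pi(S)=\pi(S)$ and $d(S)=\mu(S)=1$.

*A perturbation.* Let $w'$ equal $w_\tau$, except that $w'(S)=w_\tau(S)+\frac12$. By inclusion–exclusion, $w'$ is obtained by subtracting $\frac12(-1)^{|S\setminus R|}$ from $\mu(R)$ for each $R\subseteq S$. These weights were at least $1$, so $w'$ is again a coverage valuation.

Every $R\in\mathcal R$ has $d(R)+\pi(R)\ge\mu(R)+\bar\pi(R)\ge\tau$. In contrast, $d(S)-\frac12+\pi(S)<\tau$. So $w'$ must receive $S$. Since $p^S\notin\mathcal B$, the valuation $w_\tau$ does not receive $S$.

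Consider the first query whose answer differs between these two runs. It is not a value query, again because $p^S\notin\mathcal B$. So it is a demand query at some $p\in\mathcal B$. The bundle $S$ must maximize $w'-p$, since otherwise $w'$ and $w_\tau$ would have the same maximizers. Thus $p(S)<\infty$. By (7), every $S'$ with $w(S')>w(S)$ has $w'(S')=w'(S)+\frac12$, and hence $p(S')\ge p(S)+\frac12$. ∎

Now split $M$ into $Z$ markets of $m_0$ items each. Consider valuations $w=\sum_{k=1}^Zw^k$, where $w^k$ is a submodular valuation on market $k$. Assume its values are multiples of $1/U$ in $[0,U]$, for an integer $U\le m$. Define
$$\hat w(S)=mU\cdot w(S)+|S|.$$
This valuation is submodular, integer-valued, strictly increasing and at most $2m^2U^2$.

**Lemma 6.2.** *Fix a deterministic truthful $Q$-query mechanism for submodular bidders, a bidder $i$, and the valuations of the others. There is a list $\mathcal P$ of at most $72m^7Q$ price vectors with the following property. For every $w$ as above, there is $p\in\mathcal P$ such that the bundle received by $\hat w$ restricts to a near-demand for $w^k$ at $p$ in all but $U$ markets $k$.*

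*Proof.* Apply Lemma 6.1 with $W=2m^2U^2$. The bundle $S$ of $\hat w$ is budget-optimal for $\hat w$ at some $p\in\mathcal B$. It is then also budget-optimal for $w$, because $w(S')>w(S)$ implies $\hat w(S')>\hat w(S)$.

Consider the linear program that chooses a distribution over finite-price bundles in each market. It maximizes expected value subject to expected total price at most $p(S)$. Apart from nonnegativity, it has $Z+1$ constraints, so a basic optimal solution randomizes in at most one market. Choosing the cheaper bundle in that market loses at most $U$ and respects the budget. The optimum is therefore at most $w(S)+U$.

Write $S^k$ for the part of $S$ in market $k$. By duality there is $\kappa\ge0$ with
$$\sum_k\Big[\max_X\big(w^k(X)-\kappa p(X)\big)-\big(w^k(S^k)-\kappa p(S^k)\big)\Big]\le U,$$
where $\kappa\cdot\infty=\infty$. Each bracket is nonnegative, so all but $U$ of them are at most $1$. In those markets, $\kappa p(S^k)\le U+1$.

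Replace the entries of $\kappa p$ that exceed $U+1$ by $\infty$, and round the others down to multiples of $1/m_0$. In each of those markets, $S^k$ is a near-demand at the rounded prices. Each rounded entry is non-decreasing in $\kappa$ and takes at most $m_0(U+1)+2$ values. So each $p\in\mathcal B$ yields at most $4m^2U$ rounded vectors as $\kappa$ varies. Let $\mathcal P$ consist of all of them. Then $|\mathcal P|\le72m^4U^3Q\le72m^7Q$. ∎

### 6.2 The Final Lower Bound

**Theorem 2.** *For all large $m$ there is $n\le m^{1/10}$ such that every universally truthful $2^{\sqrt m}$-query mechanism for $n$ submodular bidders and $m$ items has approximation ratio $\Omega(\log\log\log\log m)$.*

*Proof.* In Section 4, $\log\log m_0=O(K)$ and $\log K=2^{O(C)}$. So we can take $C=\Omega(\log\log\log\log m)$ with $m_0\le m^{1/20}$.

Form $Z=\lfloor m/m_0\rfloor$ independent copies of HardMarket on the same $n=m_0^2$ bidders, and discard the remaining items. Let $w_i$ be the sum of bidder $i$'s valuations in these markets. The input is $(\hat w_1,\dots,\hat w_n)$, with $U=n$. After rescaling, the terms $|S|$ change the welfare of any allocation by at most $1$.

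Fix a deterministic truthful mechanism and a bidder $i$. Condition on $i$'s views in all markets. This fixes the list $\mathcal P$ of Lemma 6.2, and the markets remain independent. All scores lie in $[-U,U]$. So the total score of $i$'s bundle is at most
$$\max_{p\in\mathcal P}\sum_{k=1}^ZX_i^k(p)+2U^2,$$
where $X_i^k$ is the variable $X_i$ of market $k$. Apply Theorem 1 and (H2), and then average over the views. The expected total score of $i$ is at most
$$\frac{5ZV}{nC}+U\sqrt{2Z\ln(72m^7Q)}+2U^2.$$

We have $n=U\le m^{0.1}$, $Z\ge m^{0.95}/2$ and $Q\le2^{\sqrt m}$. So the last two terms, summed over all bidders, are $o(Z)$. By (2), the rescaled expected welfare is at most
$$Z\big(9V/C+14m_0+o(1)\big)\le10ZV/C.$$
The expected optimum is at least $ZV/2$. The ratio is therefore at least $C/20$. ∎

## 7 Demand Queries with Few Prices

A price vector has *width* at most $k$ if its entries other than $0$ and $\infty$ can be covered by $k$ intervals of the form $[y,2y]$. A vector with $k$ distinct finite prices has width at most $k$.

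**Theorem 3.** *Let $1\le k\le\frac12\log m$ and $\lambda=(\log m)/k$.*

*(a) Every universally truthful $2^{\sqrt m}$-query mechanism for coverage bidders whose demand queries have width at most $k$ has ratio $\Omega(\lambda/\log\lambda)$. This holds with $O(\lambda/\log\lambda)$ bidders.*

*(b) There is a universally truthful mechanism for submodular bidders with ratio $O(\lambda/\log\lambda+\log k)$. It makes $O(n)$ queries, and each demand query has at most $k$ distinct finite prices.*

The two bounds match when $k\le\log m/(\log\log m)^2$. Part (b) is proved in Appendix A.

*Proof of (a).* We may assume that $\lambda$ is large. Let $n$ be the largest integer with $(3n)^{kn}\le m^{1/4}$, so that $n=\Theta(\lambda/\log\lambda)$. Put $J=kn$ and $y_\ell=(3n)^\ell$. Choose a multiple $Y$ of $y_J$ in $[m/2,m]$.

Use disjoint blocks of items $M_1,\dots,M_J$ with $|M_\ell|=Y/y_\ell$. Each of $n$ additive bidders independently *likes* each item with probability $1/n$. An item of $M_\ell$ is worth $ny_\ell$ to a bidder who likes it, and $y_\ell$ otherwise. The expected optimum is at least $nJY/2$.

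Fix a deterministic mechanism and a bidder $i$, and apply Lemma 6.1 with $W=nJY$. The bundle $S$ of $i$ is budget-optimal at some $p\in\mathcal B$, and $p$ has width at most $k$. Let $\theta_\ell$ be the lowest price in $M_\ell\setminus S$, or $\infty$ if this set is empty. Call block $\ell$ *mixed* if at least two items of $S\cap M_\ell$ have price at least $\theta_\ell$.

*At most $k$ blocks are mixed.* In a mixed block, $\theta_\ell$ is finite because $p(S)<\infty$. It is positive because adding a free item would violate budget-optimality. Suppose $\ell<\ell'$ are both mixed. Exchange two items of $S\cap M_\ell$ priced at least $\theta_\ell$ for the cheapest item of $M_{\ell'}\setminus S$. This increases the value, so $\theta_{\ell'}>2\theta_\ell$. The bound on the width now gives the claim.

*The other blocks are nearly predetermined.* If block $\ell$ is not mixed, then $S\cap M_\ell$ is $\{x\in M_\ell:p(x)<\theta_\ell\}$ plus at most one item. Consider all threshold sets of this form, over all $p\in\mathcal B$, together with the whole blocks. This family has at most $3m|\mathcal B|$ members and is independent of $w_i$.

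For a fixed set $X$, the number $A$ of liked items has $\mathbb Ee^A\le e^{2|X|/n}$. Take $s=\ln(3m^2|\mathcal B|)=O(\sqrt m)$. By Markov's inequality and a union bound, with probability at least $1-1/m$ every member $X\subseteq M_\ell$ of the family satisfies
$$w_i(X)\le y_\ell(3|X|+ns).$$

Suppose this holds for all bidders. Bound each mixed block by the value of the whole block, and use disjointness of the bundles for the other blocks. The welfare is at most
$$3nkY+3JY+Jn^2\cdot O(\sqrt m)\cdot y_J\le7JY.$$
The remaining event has probability at most $n/m$, and the welfare never exceeds $nJY$. So the expected welfare is at most $8JY$, and the ratio is at least $n/16$. ∎

## 8 Concluding Remarks and Open Problems

With polynomially many value and demand queries, the best universally truthful ratio for submodular bidders lies between $\Omega(\log\log\log\log m)$ and the $O(\log\log m)$ of [RS26]. We do not know its true order. One of our four logarithms comes from the depth $\beta=2^{\Theta(C)}$, which ensures that some secret on a typical path is missing. A more economical way to hide secrets could remove it.

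Theorem 2 also leaves open the case of arbitrary communication. Our hard distribution is easy for a seller who may offer each market as a single bundle at price $V/2$. A communication lower bound would therefore need a different instance.

## A Missing Details: Proof of Theorem 3(b)

We combine the price search and bidder-by-bidder analysis of [AS19, AKS21] with the backtracking search of [FRPU94], and finish with a descending sale.

Round $k$ down to a power of two, $k=2^d$, and let $\ell=\lceil2(\log m)/k\rceil+1=\Theta(\lambda)$. Fix an optimal allocation $(O_i)$, of welfare $\mathrm{OPT}$. Marginal values in any fixed order give numbers $q_j\ge0$ with $q(O_i)=w_i(O_i)$ and $q(S)\le w_i(S)$ for all $S\subseteq O_i$.

Assume first that $\psi=\max_iw_i(M)$ is known, and let $r_y=2^{y-1}\psi/m^2$. In the analysis we ignore items with $q_j<\psi/m^2$, whose total is at most $\psi/m$. Every other item has an index $y_j$ with $r_{y_j}\le q_j/2<r_{y_j+1}$, and a *class* $c_j=\lfloor y_j/\ell\rfloor\in\{0,\dots,k-1\}$.

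**Searching with errors.** Take the binary search tree on the classes, and extend each leaf by an infinite path. Start at the root. At each step, make three comparisons, with the two ends and the midpoint of the current interval. Move to the parent if the answers place the class outside the interval. Otherwise move to the indicated child. Comparisons with $0$ and $k$ have known answers and are always answered correctly.

Consider the vertex at depth $5d$ on the correct path. During the first $4d$ steps, a step with no wrong answer moves one closer to it, and any other step moves at most one farther. So after $12d$ comparisons, either the walk ends on the correct path below its leaf, or more than $d$ answers were wrong.

**The mechanism.** In a *fixed-price auction*, bidders in a fixed order each take a demanded bundle of the remaining items. Each bidder is independently idle, assigned to a uniform one of $12d$ search rounds, or assigned to a uniform one of $2\ell$ sale stages. Each of these three options has probability $1/3$.

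1. Each search round is a fixed-price auction on all items. It makes one comparison for every item. To ask whether $c_j\ge c$, it prices $j$ at $r_{c\ell}$ and takes a sale to mean yes. An item whose current comparison has a known answer is withheld. Let $\hat c_j$ be the class found by the search, or an arbitrary class if none is found.
2. The sale stages $s=1,\dots,2\ell$ run in order on one common stock, which initially contains all items. Stage $s$ is a fixed-price auction in which item $j$ costs $r_{(\hat c_j+1)\ell-s}$.
3. With probability $1/2$, implement the allocation and payments of the sale. Otherwise, implement those of a uniform search round.

If $d=0$, the search bidders are idle and the sale is always implemented. Each bidder answers at most one demand query, which has at most $k$ distinct finite prices. A bidder influences neither this query nor the choice in step 3. So the mechanism is universally truthful.

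**Welfare.** Fix bidder $i$ and the assignments of the others. Call the run in which $i$ is idle the *reference run*. We bound from below the expectation of $i$'s utility plus the revenue from the items of $O_i$. Summed over $i$, these quantities are at most the welfare.

If $i$ joins a round or stage, the run agrees with the reference run until $i$'s turn. Consider the items $j\in O_i$ that cost at most $q_j/2$ there and are unsold at its end in the reference run. Bidder $i$ can buy all of them, so its utility is at least the sum of $q_j/2$ over these items. We count revenue only when $i$ is idle. There are two cases for an item $j\in O_i$.

- **The reference run has $\hat c_j\ne c_j$.** Then more than $d$ answers were wrong. In each such round, $j$ was sold at a price above $q_j/2$, or was unsold at a price of at most $q_j/2$. Each such round contributes at least $\frac{q_j}2\cdot\frac1{36d}\cdot\frac1{24d}$. The total is $\Omega(q_j/d)$.

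- **The reference run has $\hat c_j=c_j$.** Let $h=\lceil\frac12\log\ell\rceil$. The sale passes through the prices $r_{y_j},\dots,r_{y_j-h+1}$. If $j$ is sold by the end of these $h$ stages in the reference run, it contributes revenue $\Omega(q_j/\sqrt\ell)$. Otherwise it contributes utility $\Omega(q_jh/\ell)$. Both are $\Omega(q_j\log\ell/\ell)$.

So each item contributes $\Omega(q_j/\gamma)$, where $\gamma=d+\ell/\log\ell$.

**Finding $\psi$.** We use standard sampling, as in [DNS06, AKS21]. With probability $1/2$, sell $M$ by a second-price auction, which gives welfare $\psi$. Otherwise, set each bidder aside independently with probability $1/2$. These bidders receive nothing. Run the mechanism above on the rest, using the largest value $w_i(M)$ among the bidders set aside in place of $\psi$. If there is no positive such value, allocate nothing.

A fixed bidder attaining $\psi$ is set aside with probability $1/2$. Given this, each other bidder remains with probability $1/2$. The expected welfare is therefore at least
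$$\psi/2+\Omega\big((\mathrm{OPT}-2\psi)^+/\gamma\big)=\Omega(\mathrm{OPT}/\gamma).\qquad∎$$
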